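# The Regret Tail of Bayes-Optimal Learners in Episodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner minimizes the Bayesian conditional value-at-risk (CVaR) of its regret at one risk level. How large can its CVaR be at a more extreme level? We prove an upper bound for every class of episodic MDPs, every prior, and every optimal learner. It is tight up to universal constants for three-state bandit-type MDPs, and up to logarithms for tabular MDPs with enough episodes. In particular, minimizing expected regret forces an inverse-square regret tail, and no lighter one. For $A$ Bernoulli arms and $K$ rounds, the worst-case CVaR of the Bayes-optimal policy at a small tail probability $\lambda$ is asymptotic to $\sqrt{(A-1)K/(8\lambda)}$.

**Index Terms:** Bayes-optimal policy, conditional value-at-risk, episodic reinforcement learning, regret tail

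## I. Introduction

A learner that minimizes Bayesian expected regret may do badly on events that its prior considers rare. CVaR measures how badly, since $\operatorname{CVaR}_\alpha$ averages the quantiles of a loss above level $\alpha$. For the pseudo-regret $R_K$ over $K$ episodes, Bongole, Zamani, Oechtering, and Skoglund [1] bounded

$$
\mathfrak R_{K,\alpha}(\mathcal M):=\sup_{\mu}\inf_{\mathsf A}\operatorname{CVaR}_\alpha^{\mathbb P_{\mu,\mathsf A}}(R_K). \tag{1}
$$

Here $\mu$ is a prior on a class $\mathcal M$ of MDPs, and $\mathbb P_{\mu,\mathsf A}$ is the joint law of the MDP and its interaction with algorithm $\mathsf A$. Their upper bound comes from a prior-free algorithm and is polylogarithmic in $1/(1-\alpha)$.

We study the algorithms that attain the infimum in (1), which we call *$(\mu,\alpha)$-optimal*. We ask how heavy their regret tail can be beyond the level they were optimized for. For $\alpha'\ge\alpha$, define

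$$
\mathfrak T_{K,\alpha,\alpha'}(\mathcal M):=\sup_\mu\ \sup_{\mathsf A\ (\mu,\alpha)\text{-optimal}}\operatorname{CVaR}_{\alpha'}^{\mathbb P_{\mu,\mathsf A}}(R_K). \tag{2}
$$

The case $\alpha=0$ concerns the classical Bayes-optimal policy. Throughout,

$$
\beta:=1-\alpha,\qquad \ell:=\log(e/\beta),\qquad \lambda:=\frac{1-\alpha'}{1-\alpha}\in(0,1].
$$

General properties of CVaR only place (2) between $\mathfrak R_{K,\alpha'}$ and $\mathfrak R_{K,\alpha}/\lambda$. We show that the correct dependence is $\lambda^{-1/2}$.

### A. Contributions

Theorem 1 bounds the regret tail of any optimal or nearly optimal learner by minimax *expected* regrets at shorter horizons. It assumes nothing about the prior and needs no description of the learner.

Theorem 3 gives a converse. On the three-state MDPs of [1], with arbitrary success probabilities, the two theorems yield

$$
\mathfrak T_{K,\alpha,\alpha'}\asymp\mathfrak R_{K,\alpha}+H\min\Big\{K,\sqrt{(A+\ell)K/\lambda}\Big\}
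$$

for all parameter values, with universal constants. For tabular MDPs with enough episodes, $SA$ replaces $A$, up to logarithms. Theorem 5 finds the exact leading constant for the three-state class when $\alpha=0$. We know of no earlier study of (2).

### B. Related work

*Bayesian CVaR.* Bounds on the optimal prior-predictive CVaR of regret appear in [1], [2]. Rigter et al. [3] optimize the CVaR of returns in Bayes-adaptive MDPs. Wang et al. [4] obtain a rate $\sqrt{AK/\tau}$ that resembles ours, but it concerns learning a policy whose one-episode return has the best CVaR at level $\tau$.

*Tails of particular learners.* The closest results concern Thompson sampling. For two actions and two models, Liu and Li [5] show that its worst-case regret has order $\sqrt{K/p}$ when the true model has prior mass $p$; their upper bound assumes bounded likelihood ratios. For Gaussian-process priors, Takeno and Iwazaki [6] prove a second-moment bound and a polynomial lower bound on the tail, with unmatched exponents. These upper bounds use probability matching, which an optimal learner need not satisfy. The fact that optimal learners can settle on a wrong arm goes back to Rothschild [7]. Frequentist regret tails are studied in [8]–[10].

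*Techniques.* Comparing the returns of interleaved learners is the idea behind regret balancing [11]. Bonuses inversely proportional to the sample count are used in [9]. Our hard prior extends the instance in [5], and its dependence on $A$ reflects Lattimore's Pareto frontier [12]. We take the reverse-KL event transfer from [1] and the tree embedding from [13].

## II. Episodic MDP Setup

### A. Interaction and regret

The members of $\mathcal M$ share $S$ states, $A\ge2$ actions, a horizon $H\ge2$, and a known reward function with values in $[0,1]$. Each has a time-homogeneous transition kernel and an initial distribution. Before episode $k$, the learner chooses a possibly randomized policy $\pi_k$. As in [1],

$$
R_k:=\sum_{i=1}^k\big[V^*_{M,1}(S_{i,1})-V^{\pi_i}_{M,1}(S_{i,1})\big].
$$

Every summand lies in $[0,H]$. The minimax expected regret is

$$
\Gamma_n:=\inf_{\mathsf B}\sup_{M\in\mathcal M}\mathbb E^M_{\mathsf B}R_n,\qquad\Gamma_0:=0.
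$$

The letters $c,C$ denote positive universal constants, which may change from line to line.

### B. Two model classes

In the class $\mathcal M_3$, action $a$ moves the initial state to an absorbing state $G$ with probability $\theta_a\in[0,1]$, and otherwise to an absorbing state $B$. The reward is $\mathbf 1\{s=G\}$. This is a Bernoulli bandit with rewards multiplied by $H-1$. The MOSS algorithm [14] has expected regret at most $49\sqrt{An}$ over $n$ rounds of any bandit with rewards in $[0,1]$. Hence

$$
\Gamma_n\le49(H-1)\sqrt{An}. \tag{3}
$$

The class $\mathcal M_{\rm tab}$ contains all kernels and initial distributions on $S$ states, with reward $\mathbf 1\{s=G\}$. For any reward function, [15, Theorem 1] gives an algorithm whose regret is $O(H(\sqrt{SAn}+S^2A)\operatorname{polylog}(SAHn/\delta))$ with probability $1-\delta$. Taking $\delta=1/(2n)$ gives

$$
\Gamma_n\le H\big(\sqrt{SAn}+S^2A\big)\operatorname{polylog}(SAHn). \tag{4}
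$$

### C. Conditional value-at-risk

For bounded $X\ge0$,

$$
\operatorname{CVaR}_\alpha(X)=\min_{t\ge0}\big\{t+\beta^{-1}\mathbb E(X-t)_+\big\}. \tag{5}
$$

The quantile $t=\inf\{y\ge0:\mathbb P(X>y)\le\beta\}$ is a minimizer, and CVaR is monotone and subadditive [16].

Optimal algorithms exist. By (5), CVaR is concave in the law of $X$, so it suffices to minimize over deterministic maps from past trajectories to policies. These maps form a compact set on which the objective is continuous.

## III. Main Results

### A. Upper bound for every class

**Theorem 1 (Optimality controls the tail).** Fix $\mathcal M$, $\mu$, $K\ge1$, and $\alpha\in[0,1)$.

(a) Suppose $\mathsf A$ attains the infimum in (1) to within $\xi\ge0$. Then, for every integer $J\ge0$,

$$
\mathbb P_{\mu,\mathsf A}\Big(R_K>C\Big[\operatorname{CVaR}_\alpha(R_K)+\sum_{j=1}^J2^j\Gamma_{\lfloor K/2^j\rfloor}+H\sqrt{2^JK\ell}+2^J\xi\Big]\Big)\le\frac{40\beta}{2^J}.
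$$

(b) Suppose $\mathsf A$ is $(\mu,\alpha)$-optimal and $\Gamma_n\le\kappa_1\sqrt n+\kappa_2$ for all $n\le K$, where $\kappa_1,\kappa_2\ge0$. Then, for every $\alpha'\in[\alpha,1)$,

$$
\operatorname{CVaR}_{\alpha'}(R_K)\le C\Big[\operatorname{CVaR}_\alpha(R_K)+(\kappa_1+H\sqrt\ell)\sqrt{\frac K\lambda}+\frac{\kappa_2\log(eK)}\lambda\Big].
$$

A minimizer of expected regret satisfies $\mathbb ER_K\le\Gamma_K$. Part (a) and (3) therefore show that, for every prior on $\mathcal M_3$, every Bayes-optimal policy obeys

$$
\mathbb P_{\mu,\mathsf A}(R_K>y)\le\frac{CH^2AK}{y^2}\qquad(y>0). \tag{6}
$$

*Remark 2 (Upper-bound method).* We interleave $\mathsf A$ with occasional episodes of a minimax learner. If $\mathsf A$ falls behind and repeated trials confirm this, we abandon it. This modification cannot improve an optimal algorithm, so $\mathsf A$ must rarely fall behind.

### B. Matching lower bound

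For the class under consideration, write

$$
\Phi(N):=\mathfrak R_{K,\alpha}(\mathcal M)+H\min\Big\{K,\sqrt{(N+\ell)K/\lambda}\Big\}.
$$

**Theorem 3 (Worst-case CVaR beyond the optimized level).** Let $K\ge1$ and $0\le\alpha\le\alpha'<1$.

(a) $c\,\Phi(A)\le\mathfrak T_{K,\alpha,\alpha'}(\mathcal M_3)\le C\,\Phi(A)$.

(b) If $S\ge3$ and $H\ge4+2\log_AS$, then $\mathfrak T_{K,\alpha,\alpha'}(\mathcal M_{\rm tab})\ge c\,\Phi(SA)$. If $\lambda K\ge S^3A$, then $\mathfrak T_{K,\alpha,\alpha'}(\mathcal M_{\rm tab})\le C\,\Phi\big(SA\operatorname{polylog}(SAHK)\big)$.

*Remark 4 (Lower-bound method).* The prior makes a default action best except with probability of order $1-\alpha'$. An optimal learner must do at least as well as always taking the default. This leaves it too little exploration to detect the exceptions.

### C. The exact constant

**Theorem 5 (Tail risk of the Bayes-optimal policy).** Fix $A\ge2$ and take $\alpha=0$, so that $\lambda=1-\alpha'$. As $\lambda\to0$ and $\lambda K\to\infty$,

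$$
\mathfrak T_{K,0,\alpha'}(\mathcal M_3)=(1+o(1))\,(H-1)\sqrt{\frac{(A-1)K}{8(1-\alpha')}}.
$$

## IV. Discussion

By [1], a prior-free algorithm achieves Bayesian CVaR polylogarithmic in $1/(1-\alpha')$. The Bayes-optimal policy, given the correct prior, can have CVaR proportional to $(1-\alpha')^{-1/2}$.

The bound (6) does not follow from having the optimal order of expected regret. A learner that plays one fixed action with probability $\sqrt{A/K}$, and MOSS otherwise, has expected regret $O(H\sqrt{AK})$. It can incur linear regret with probability $\sqrt{A/K}$, whereas (6) permits only $O(A/K)$.

The hard priors depend on $K$ and on the risk levels, as they do in [1]. A fixed smooth prior may give lighter tails. The logarithms and the condition $\lambda K\ge S^3A$ in Theorem 3(b) come from applying Theorem 1 with (4), so better expected-regret bounds would transfer directly.

## V. Proofs

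We write $R=R_K$ and scale rewards so that each episode's return $Y_k$ lies in $[0,1]$. Let $v^*$ be the optimal expected return in $M$. For a run of $n$ episodes, set

$$
\widehat R_k:=kv^*-\sum_{i\le k}Y_i,\qquad U:=\max_{k\le n}|\widehat R_k-R_k|.
$$

Each increment of $\widehat R_k-R_k$ is the sum of $v^*-V^*_{M,1}(S_{k,1})$ and $V^{\pi_k}_{M,1}(S_{k,1})-Y_k$. Given $M$, these are successive martingale differences, each with range at most one. The maximal Azuma–Hoeffding inequality gives

$$
\mathbb P(U\ge u\mid M)\le2e^{-u^2/n}. \tag{7}
$$

We will combine several runs into one algorithm. Each run sees only its own episodes, so the runs may be generated in advance, independently given $M$. Every combined procedure lasts at least $K$ episodes and is cut off after $K$. Cutting it off can only reduce its pseudo-regret.

### A. Upper bound

Measure regret in units of $H$. Let $\mathsf A$ be as in Theorem 1(a), and let $t$ be the quantile that minimizes (5) for $X=R$. Then $\mathbb P(R>t)\le\beta$ and $t\le\operatorname{CVaR}_\alpha(R)$.

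**Lemma 6 (One-step tail contraction).** Let $q\in\{1,\dots,K\}$, $n=\lfloor K/q\rfloor$, and $g=\Gamma_n+1$. If $y\ge t$ and $x\ge\max\{16qg,\,4\sqrt{qK\ell},\,q\xi\}$, then

$$
\mathbb P(R>y+8x)\le\frac14\mathbb P(R>y)+\frac\beta q\Big(16+\frac{2t}x\Big).
$$

*Proof.* Choose an $n$-episode algorithm $\mathsf B$ with expected regret at most $g$ in every $M$. Generate one run of $\mathsf A$ and runs $i=0,\dots,2q$ of $\mathsf B$. A superscript $i$ marks the quantities of run $i$. Define

$$
D^i_m:=\widehat R_{qm}-q\widehat R^i_m,\qquad0\le m\le n.
$$

The unknown $v^*$ cancels, so the learner can compute $D^i_m$ from observed returns.

*Step 1: A competing algorithm.* The algorithm $\mathsf A'$ has three phases.

1. For $m=1,\dots,n$, play the next $q$ episodes of $\mathsf A$ and one episode of run $0$. If $D^0_m<-2x$, go to phase 3. If $D^0_m>y+4x$, set $\sigma=m$ and go to phase 2. If neither ever occurs, go to phase 3.
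2. Start a counter at $1$. For $i=1,\dots,2q$, play run $i$ in full. Add $1$ to the counter if $D^i_\sigma>y+2x$, and subtract $1$ otherwise. Go to phase 3 as soon as the counter reaches $0$. If it never does, stop.
3. Play the remaining episodes of $\mathsf A$.

The procedure lasts at least $K$ episodes because $2qn\ge K$. Its regret satisfies

$$
R'\le\widetilde R+Z_0+Z_1,
$$

where $\widetilde R\le R$ comes from the episodes of $\mathsf A$, $Z_0$ from run $0$, and $Z_1$ from phase 2.

Call run $i$ *typical* if $qR^i_n\le x/2$ and $qU^i\le x/2$. A typical run has $|D^i_m-\widehat R_{qm}|\le x$ for all $m$. By (7),

$$
\mathbb P(qU^i>x/2\mid M)\le2e^{-4\ell}\le\frac\beta{25},\qquad\mathbb P(U>x)\le2e^{-16q\ell}\le\frac\beta q. \tag{8}
$$

Markov's inequality gives $\mathbb P(qR^i_n>x/2\mid M)\le1/8$. Thus, given $M$, each run is typical with probability at least $3/4$.

*Step 2: Regret saved.* Suppose that $R>y+8x$, that $U\le x$, and that run $0$ is typical. Then $|D^0_m-R_{qm}|\le2x$ for every $m$, so $D^0_m$ never falls below $-2x$. Since $q\le x$, we have $R_{qn}\ge R-q>y+7x$, and phase 2 is entered.

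From $D^0_{\sigma-1}\le y+4x<D^0_\sigma$ we obtain

$$
R_{q\sigma}\le y+7x,\qquad\widehat R_{q\sigma}>y+3x.
$$

Every typical run therefore raises the counter. By the gambler's ruin formula, the counter avoids $0$ with conditional probability at least $2/3$. In that case $\widetilde R\le y+7x$. Since $y\ge t$ and $\frac34\cdot\frac23=\frac12$,

$$
\mathbb E(R-t)_+-\mathbb E(\widetilde R-t)_+\ge\frac x2\Big[\mathbb P(R>y+8x)-\frac\beta q\Big]. \tag{9}
$$

*Step 3: Cost of phase 2.* Let $F_y:=\{R\le y,\ U\le x\}$. Given $M$, this event is independent of the runs of $\mathsf B$. Hence $\mathbb E[Z_1;F_y^c]\le2qg\,\mathbb P(F_y^c)$.

On $F_y$ we have $\widehat R_k\le y+x$ for all $k$. Entering phase 2 then requires $qU^0>3x$, which has conditional probability at most $\beta$. Moreover, every typical run now lowers the counter. The expected number of runs in phase 2 is thus at most $2$, and by Wald's identity their expected regret is at most $2g$. With (8),

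$$
\mathbb EZ_1\le2qg\,\mathbb P(R>y)+4\beta g. \tag{10}
$$

*Step 4: Cost of run $0$.* If exactly $m+1$ episodes of run $0$ are played, then $D^0_m\ge-2x$. On $F_t$, this implies $q\widehat R^0_m\le t+3x$, so

$$
Z_0\le1+U^0+\frac{t+3x}q\le s+\Big(U^0-\frac xq\Big)_+,\qquad s:=\frac{t+5x}q.
$$

Integrating (7) gives $\mathbb E(U^0-x/q)_+\le(K/x)e^{-16\ell}\le\beta x/q$. On $F_t^c$, which has probability at most $2\beta$, use $Z_0\le R^0_n$ and conditional independence. This yields

$$
\mathbb E(Z_0-s)_+\le\beta x/q+2\beta g. \tag{11}
$$

*Step 5: Optimality.* Evaluate the objective in (5) for $R'$ at the point $t+s$. Near-optimality of $\mathsf A$ gives

$$
t+\frac{\mathbb E(R-t)_+}\beta\le\xi+t+s+\frac{\mathbb E(\widetilde R-t)_++\mathbb E(Z_0-s)_++\mathbb EZ_1}\beta.
$$

Substituting (9)–(11) and $\xi\le x/q$,

$$
\frac x2\Big[\mathbb P(R>y+8x)-\frac\beta q\Big]\le\frac{\beta(t+7x)}q+6\beta g+2qg\,\mathbb P(R>y).
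$$

Multiply by $2/x$ and use $qg\le x/16$. ∎

*Proof of Theorem 1.* If $2^J>K$, the threshold in (a) exceeds $K$ and there is nothing to prove. Otherwise, let $y_0=t$ and, for $1\le j\le J$, set

$$
x_j:=16\cdot2^j\big(\Gamma_{\lfloor K/2^j\rfloor}+1\big)+4\sqrt{2^jK\ell}+2^j\xi+2^{(j-J)/2}t,\qquad y_j:=y_{j-1}+8x_j.
$$

Put $a_j:=2^j\mathbb P(R>y_j)/\beta$. Then $a_0\le1$, and Lemma 6 with $q=2^j$ gives

$$
a_j\le\tfrac12a_{j-1}+16+2\cdot2^{(J-j)/2}.
$$

Hence $a_J\le1+32+2\sum_{i\ge0}2^{-i/2}\le40$. Since $2^j\le\sqrt{2^jK}$, summing geometric series shows that $y_J$ is at most the threshold in (a).

For (b), take $p\in(0,\beta]$ and choose $J$ with $40\beta/p\le2^J<80\beta/p$. By (a), the $(1-p)$-quantile of $R$ is at most

$$
C\Big[\operatorname{CVaR}_\alpha(R)+(\kappa_1+\sqrt\ell)\sqrt{K\beta/p}+\kappa_2\min\{\beta/p,K\}\Big].
$$

Averaging over $p\in(0,\lambda\beta)$ proves (b). ∎

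### B. Lower bound

#### 1) Hard MDP family

We first embed a Bernoulli bandit in $\mathcal M_{\rm tab}$. Put $w=\lfloor S/3\rfloor$ and $h=\lceil\log_Aw\rceil\le w-1$. Create layers of sizes $\lceil w/A^i\rceil$ for $i=h,\dots,0$, and start at the single state of the first layer. Actions move deterministically to the next layer, in such a way that every state of that layer is reachable. Each of the $wA$ state–action pairs in the last layer is an arm leading to the absorbing states $G$ and $B$.

The layers use at most $h+1+2(w-1)\le S-2$ states. The result is a bandit with $N=wA\ge SA/5$ arms and reward multiplier $H-h-1\ge H/2$. For $\mathcal M_3$, take $N=A$ and multiplier $H-1$. In both cases we measure regret in units of the multiplier.

Number the arms $0,\dots,N-1$ and fix $\varepsilon\in(0,1/4]$. In $M_0$, arm $0$ has mean $1/2$ and the others have mean $1/2-\varepsilon$. For $j\ge1$, the model $M_j$ raises the mean of arm $j$ to $1/2+\varepsilon$. Write $P_j$ and $\mathbb E_j$ for the transcript law and expectation under $M_j$.

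Let $W_j$ be the sum over $k$ of the probability that $\pi_k$ selects arm $j$, and let $W=\sum_{j\ge1}W_j$. Then $R=\varepsilon W$ in $M_0$, and $R\ge\varepsilon(K-W_j)$ in $M_j$. The chain rule gives

$$
D_{\rm KL}(P_0\Vert P_j)=d\,\mathbb E_0W_j,\qquad d:=2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le9\varepsilon^2. \tag{12}
$$

The one-sample divergence equals $d$ in both directions.

#### 2) Auxiliary inequalities

We use Lemmas 8 and 9 of [1]. For probability measures $P,Q$, an event $E$, a loss $X\ge0$, and $r\ge0$,

$$
Q(E)\ge\tfrac12\ \Longrightarrow\ P(E)\ge\tfrac14e^{-2D_{\rm KL}(Q\Vert P)}, \tag{13}
$$

$$
\operatorname{CVaR}_{\alpha'}(X)\ge r\min\Big\{1,\frac{\mathbb P(X\ge r)}{1-\alpha'}\Big\}. \tag{14}
$$

#### 3) Proof of Theorem 3

The upper bounds follow from Theorem 1(b), (3), (4), and $R_K\le KH$. For the lower bounds, monotonicity in the risk level gives $\mathfrak T_{K,\alpha,\alpha'}\ge\mathfrak R_{K,\alpha}$. It remains to obtain the terms involving $N$ and $\ell$.

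*Step 1: Optimal learners explore little.* Set $p=\lambda\beta/8$ and $m=\lambda K/8$. Consider a prior with mass $1-p$ on $M_0$ and the rest on $M_1,\dots,M_{N-1}$. Always playing arm $0$ has $\operatorname{CVaR}_\alpha$ at most $pK\varepsilon/\beta=\varepsilon m$. Every optimal algorithm therefore has $\mathbb ER\le\varepsilon m$ and $\mathbb P(R>\varepsilon m)\le\beta$. As $1-p\ge1/2$,

$$
\mathbb E_0W\le2m,\qquad P_0(W>m)\le2\beta. \tag{15}
$$

*Step 2: Dependence on $N$.* Spread the mass $p$ uniformly and take $\varepsilon=\frac14\min\{1,\sqrt{N/(\lambda K)}\}$. Draw $j$ uniformly from $\{1,\dots,N-1\}$. Let $Q$ and $P$ be the joint laws of $j$ and a transcript drawn from $P_0$ and $P_j$, respectively.

By (15) and Markov's inequality, $Q(W_j\le K/2)\ge1/2$. By (12), $D_{\rm KL}(Q\Vert P)\le2md/(N-1)\le1/2$. Thus (13) gives $\mathbb P(R\ge\varepsilon K/2)\ge p/(4e)$, and (14) gives

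$$
\operatorname{CVaR}_{\alpha'}(R)\ge\frac{\varepsilon K}{64e}.
$$

If $\ell<4$, then $\ell\le2N$ and this completes the proof.

*Step 3: Dependence on $\ell$.* Suppose $\ell\ge4$. Put the mass $p$ on $M_1$ and take $\varepsilon=\frac14\min\{1,\sqrt{\ell/(\lambda K)}\}$. Stop the transcript when a policy is chosen that would raise $W_1$ above $m$, before that policy is executed. The stopped transcript determines the event $\{W_1>m\}$. The divergence of its law under $M_1$ from its law under $M_0$ is at most $md\le9\ell/128$.

If $P_1(W_1>m)\ge1/2$, then (13) gives

$$
P_0(W_1>m)\ge\tfrac14e^{-9\ell/64}>2e^{1-\ell}=2\beta,
$$

contradicting (15). Hence $\mathbb P(R\ge\varepsilon K/2)\ge p/2$, and (14) gives $\operatorname{CVaR}_{\alpha'}(R)\ge\varepsilon K/32$.

The largest of the three lower bounds is at least $c\,\Phi(N)$ in the original units. ∎

### C. The exact constant

Measure regret in units of $H-1$, and put $z=\sqrt{K/\lambda}$. Fix $\gamma\in(0,1/10)$. Asymptotic notation may depend on $A$ and $\gamma$, but is uniform over priors and optimal algorithms.

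#### 1) Lower bound in Theorem 5

Use the hard family with mass $1-\lambda$ on $M_0$ and $\lambda/(A-1)$ on each other model. Take

$$
\varepsilon=(1-\gamma)\sqrt{\frac{A-1}{8\lambda K}}.
$$

Let $p_j=\mathbb E_0W_j/K$ and $p'_j=\mathbb E_jW_j/K$. Divergence dominates squared Hellinger distance, and data processing applies to the means of $[0,1]$-valued variables [17]. With (12), these facts give

$$
\Big(\sqrt{p'_j}-\sqrt{p_j}\Big)^2\le\operatorname{kl}(p_j\Vert p'_j)\le dKp_j,
$$

where $\operatorname{kl}$ is the Bernoulli divergence. Therefore $p'_j\le(1+\sqrt{dK})^2p_j$, and

$$
\frac{\mathbb ER}{\varepsilon K}\ge\lambda+\Big[1-\lambda-\frac{\lambda(1+\sqrt{dK})^2}{A-1}\Big]\sum_{j\ge1}p_j.
$$

Since $d\sim8\varepsilon^2$, the bracket tends to $1-(1-\gamma)^2>0$. Always playing arm $0$ gives $\mathbb ER=\lambda\varepsilon K$. Eventually, then, every optimal algorithm has $p_j=0$ for all $j\ge1$. By (12), it plays only arm $0$ in every model. Its regret equals $\varepsilon K$ with probability $\lambda$ and is otherwise zero, so $\operatorname{CVaR}_{\alpha'}(R)=\varepsilon K$. Let $\gamma\downarrow0$. ∎

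#### 2) Upper bound in Theorem 5

Let $\mathsf A$ minimize expected regret under an arbitrary prior, and set $w=\gamma^3z$. For each fixed $\eta>0$, (6) and (7) give

$$
\mathbb P(R>\eta z)=O(\lambda),\qquad\mathbb P(U>\eta z)=o(\lambda). \tag{16}
$$

*Step 1: Regret rarely accelerates.* Put $k_0=\lceil\gamma K\rceil$ and $D_k=\widehat R_k-(k/k_0)\widehat R_{k_0}$ for $k\ge k_0$. This process is observable, starts at zero, and has increments at most one. Let $\tau$ be the first $k\ge k_0$ with $D_k>w$.

On $\{U\le\gamma w/4\}$, the inequality $\widehat R_{k_0}\ge-U$ implies

$$
D_k\le R+w/2,\qquad D_K-D_k\le R-R_k+w/2. \tag{17}
$$

The first bound and (16) give $\mathbb P(\tau\le K)=O(\lambda)$. Switching to MOSS at time $\tau$ cannot improve $\mathsf A$, so

$$
\mathbb E[R-R_\tau;\tau\le K]\le49\sqrt{AK}\,\mathbb P(\tau\le K)=O(\lambda\sqrt K).
$$

By the second bound in (17), $D_K>2w$ and $U\le\gamma w/4$ force $R-R_\tau\ge w/2-1$. Since $\sqrt K=o(w)$, Markov's inequality yields

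$$
\mathbb P(D_K>2w)=o(\lambda). \tag{18}
$$

*Step 2: Large regret appears early.* Define the observable level

$$
L_k:=\frac{w+\sum_{i\le k}Y_i}k=v^*-\frac{\widehat R_k-w}k
$$

and the event

$$
E:=\{\gamma z\le R\le z/\gamma,\ U\le\gamma w/4,\ D_K\le2w\}.
$$

On $E$ we have $w\le\gamma^2R$. We claim that, for large $z$, on $E$ some $k\le k_0$ satisfies

$$
v^*-L_k\ge(1-2\gamma)R/K,\qquad R_k\le3\gamma R. \tag{19}
$$

Let $k$ be the smaller of $k_0$ and the first index with $R_k\ge2\gamma R$. Then $R_k\le2\gamma R+1\le3\gamma R$. If $k<k_0$, then $k<\gamma K$ and $\widehat R_k-w\ge\gamma R$, which gives (19). If $k=k_0$, the condition $D_K\le2w$ gives

$$
v^*-L_k\ge\frac{R-3w-w/\gamma}K\ge(1-2\gamma)\frac RK.
$$

*Step 3: A competing algorithm.* Put $b=\gamma^2\sqrt{\lambda K}$ and $n=\lceil K\sqrt\lambda\rceil$. Both tend to infinity. Give each arm $a$ a separate stream $X_{a,1},X_{a,2},\dots$ of Bernoulli$(\theta_a)$ outcomes, used for extra pulls. After $s$ extra pulls, its index is

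$$
I_{a,s}:=\frac{b+\sum_{i\le s}X_{a,i}}s,\qquad I_{a,0}:=\infty.
$$

After episode $k$ of $\mathsf A$, pull an arm of largest index for as long as the largest index is at least $L_k$. Break ties by a fixed rule. If the total number of extra pulls reaches $n$, abandon $\mathsf A$ and run MOSS for $K$ episodes.

Fix an optimal arm $a^*$ and let $\zeta=(v^*-\inf_sI_{a^*,s})_+$. For $y>0$, Hoeffding's lemma shows that $\exp\{-8y\sum_{i\le s}(X_{a^*,i}-v^*+y)\}$ is a supermartingale given $M$. Ville's inequality gives

$$
\mathbb P(\zeta>y\mid M)\le e^{-8by}. \tag{20}
$$

If $\zeta\le v^*-L_k$, the index of $a^*$ never falls below $L_k$, so $\mathsf A$ is abandoned by its $k$th episode. Given $M$, the variable $\zeta$ is independent of the run of $\mathsf A$. On $E$, apply (19) and (20) with $y=(1-2\gamma)R/K$. Here $8by\le8\gamma$, so $1-e^{-8by}\ge(1-4\gamma)8by$. Abandonment saves at least $(1-3\gamma)R$. The expected regret saved is therefore at least

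$$
(1-9\gamma)\frac{8b}K\,\mathbb E[R^2;E]. \tag{21}
$$

*Step 4: Its cost.* Write $\Delta_a=v^*-\theta_a$. Let $T_a(y)$ be the first $s$ with $I_{a,s}<\theta_a+y$. If $y>0$ and $\theta_a+y\le2$, Wald's identity gives

$$
\mathbb E[T_a(y)\mid M]\le(b+2)/y. \tag{22}
$$

Let $F=\{\max_k\widehat R_k\le w/2\}$. This event is independent of the streams given $M$, and $\mathbb P(F^c)=O(\lambda)$ by (16).

On $F$, every $L_k$ is at least $v^*+\delta$, where $\delta=w/(2K)\to0$. Arm $a$ then receives at most $T_a(\Delta_a+\delta)$ extra pulls. By (22), these pulls contribute expected regret at most $(A-1)(b+2)$.

On $F^c$, bound the regret of the extra pulls by that of the first $n$ pulls of the largest-index rule. Arms with $\Delta_a\le2\zeta$ contribute at most $2n\zeta$. Any other arm is pulled at most $T_a(\Delta_a/2)$ times. By (20) and (22), the expected contribution is at most

$$
\mathbb P(F^c)\Big[\frac n{4b}+2A(b+2)\Big]=O(\lambda\sqrt K)=o(b).
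$$

Finally, abandonment on $F$ requires $T_a(\delta)>s:=\lceil n/A\rceil-1$ for some $a$. We have $s\delta/b\to\infty$ and $s\delta^2\asymp\lambda^{-1/2}$. Hoeffding's inequality eventually bounds the probability of this event by $Ae^{-s\delta^2/2}=o(\lambda)$. Thus MOSS is started with probability $O(\lambda)$ and contributes $O(\lambda\sqrt K)=o(b)$.

The total expected regret added is at most $(A-1+o(1))b$.

*Step 5: Optimality and CVaR.* Since $\mathsf A$ is optimal, the saving (21) cannot exceed this cost. By (16) and (18), dropping the last two conditions in $E$ adds only $(z/\gamma)^2o(\lambda)=o(K)$ to $\mathbb E[R^2;E]$. Hence

$$
\mathbb E\big[R^2;\ \gamma z\le R\le z/\gamma\big]\le\Big(\frac{A-1}{8(1-9\gamma)}+o(1)\Big)K.
$$

Integrating (6) also gives $\mathbb E[R;R>z/\gamma]\le CA\gamma\lambda z$.

For $X\ge0$, the quantity $\operatorname{CVaR}_{\alpha'}(X)$ is at most $\mathbb EX/\lambda$, and by Cauchy–Schwarz it is at most $\sqrt{\mathbb EX^2/\lambda}$. Split $R$ according to whether it lies below, inside, or above $[\gamma z,z/\gamma]$. Subadditivity gives

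$$
\frac{\operatorname{CVaR}_{\alpha'}(R)}z\le\gamma+\sqrt{\frac{A-1}{8(1-9\gamma)}}+CA\gamma+o(1).
$$

Let $\gamma\downarrow0$. ∎

## VI. Conclusion

Optimality at one risk level constrains regret at all more extreme levels. For bandit-type MDPs, and for tabular MDPs up to logarithms, the worst-case growth is the square root of the ratio of the two tail probabilities. We found the exact constant for Bernoulli bandits when the learner minimizes the mean. The constants for $\alpha>0$ and for general tabular MDPs are not determined here.

## AI Statement

This paper, including its proofs, was written by an AI system and has not been refereed.
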